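\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Two-sided improvements and admissible estimators for ordered scale parameters in scale mixtures of exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scale mixtures of exponential distributions describe lifetimes that share a random environment. For two such populations with ordered scales and unknown locations, Mondal and Patra found classes of estimators that improve on the best affine equivariant estimator (BAEE), each with a generalized Bayes estimator on its boundary. We treat any one of $k\ge2$ ordered scales, under an arbitrary mixing distribution and a loss that is strictly convex in the estimate or in its logarithm. We obtain a class of improved estimators that may move the BAEE in both directions and may use the sample minima. It contains the two earlier classes, as well as the generalized Bayes estimator of the middle one of three ordered scales. We then show that every member of the earlier classes, including the boundary estimators, is beaten at every parameter point by an explicit estimator. Finally, under Stein's loss and the symmetric loss, we give a closed-form estimator which, in the exponential model, dominates the BAEE and is admissible among all estimators. For general mixtures we prove admissibility among location invariant estimators. Formulas are given for the multivariate Lomax and exponential inverse Gaussian distributions.
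\end{abstract}

\section{Introduction}
Components that operate in a common environment have dependent lifetimes. Lindley and Singpurwalla \cite{LS} modelled this by multiplying all failure rates by one random factor $\tau>0$ with distribution function $H$. A gamma factor gives the multivariate Lomax distribution, an inverse Gaussian factor gives the exponential inverse Gaussian (E-IG) distribution, and $\tau\equiv1$ gives independent exponential lifetimes. When several groups of components are run under graded stress, the order of their scale parameters is known. This paper is about using that order to estimate one of the scales.

Smooth improvements on the BAEE of a scale parameter go back to Brewster and Zidek \cite{BZ} and, for the exponential distribution, to Brewster \cite{Br}. Kubokawa \cite{K94} placed them in a class by his integral expression of risk difference (IERD). Petropoulos and Kourouklis \cite{PK} treated mixture models, and Kourouklis \cite{Ko} has recently obtained the IERD class for mixtures under losses that are convex or convex in the logarithm. For ordered parameters, Kubokawa and Saleh \cite{KS} applied the IERD to the smallest of $k$ parameters, and Garg and Misra \cite{GM} to both parameters of a general bivariate model. Vijayasree, Misra and Singh \cite{VMS} and Kayal and Patra \cite{KP} proved inadmissibility results for several ordered exponential scales.

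Our starting point is the work of Mondal and Patra \cite{MP} on two mixed exponential populations under Stein's loss and the symmetric loss. Their Theorems 2 and 6 give IERD classes for the smaller and the larger scale, with generalized Bayes boundary estimators. Bajpai and Patra \cite{BP} obtained analogous classes for normal mixtures. Mondal \cite{Mo} considered powers of two ordered scales under convex losses when $\tau\equiv1$, and included truncated estimators based on the sample minima and an additive double shrinkage estimator.

These IERD classes move the BAEE in one direction only. An interior scale, however, is bounded by populations on both sides of it. Even the larger of two scales is pushed up by the other sample and down by its own sample minimum. Two-sided classes are known when the bounds are fixed numbers \cite{K04}, but here both bounds must be estimated. Moreover, \cite{MP,Mo} do not produce an admissible estimator.

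We use the following model. Let $k\ge2$, let $p_1,\dots,p_k\ge2$, and let $H$ be known. Given $\tau$, the variables $X_{jl}$, $1\le l\le p_j$, $1\le j\le k$, are independent with $X_{jl}\sim Exp(\mu_j,\sigma_j/\tau)$. The parameter $\theta$ consists of $\mu_1,\dots,\mu_k\in\mathbb R$ and $0<\sigma_1\le\dots\le\sigma_k$. The statistics
\[
S_j=\sum_{l}(X_{jl}-X_{j(1)}),\qquad Z_j=p_jX_{j(1)},\qquad\text{where } X_{j(1)}=\min_lX_{jl},
\]
are sufficient. Given $\tau$, they are independent and
\[
\tau S_j/\sigma_j\sim Gamma(p_j-1,1),\qquad \tau(Z_j-p_j\mu_j)/\sigma_j\sim Gamma(1,1).
\]
We write $G_\nu$ for a $Gamma(\nu,1)$ variable independent of $\tau$, and $F_\nu$, $\bar F_\nu$ for its distribution and survival functions.

Fix $i$ and put $a=p_i-1$. An estimator $\delta>0$ of $\sigma_i$ has risk $R(\delta,\theta)=E_\theta L(\delta/\sigma_i)$. We assume the following throughout.
\begin{itemize}
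\item[(A1)] $L$ is continuously differentiable, $L(1)=L'(1)=0$, and $t^\alpha L'(t)$ is strictly increasing for $\alpha=0$ or for $\alpha=1$.
\item[(A2)] $EL(cG_\nu/\tau)<\infty$ for all $c>0$ and $\nu\ge a$.
\end{itemize}
Condition (A1) covers $(t-1)^2$ with $\alpha=0$ and $(\ln t)^2$ with $\alpha=1$. With either value of $\alpha$ it covers the losses of \cite{MP},
\[
\text{symmetric loss: } L_1(t)=t+t^{-1}-2,\qquad \text{Stein's loss: } L_2(t)=t-\ln t-1 .
\]
For $L_1$ and $L_2$, (A2) says only that the BAEE has finite risk. Put $D(t)=tL'(t)$ and let $c_\nu$ be the unique root of $ED(cG_\nu/\tau)=0$ (see Lemma \ref{sign}). The BAEE of $\sigma_i$ is $\delta_0=c_aS_i$.

The paper makes three contributions.
\begin{itemize}
\item[(i)] For all $k$, $i$, $H$ and $L$, we obtain a two-sided class of estimators improving on $\delta_0$ (Theorem \ref{main}). Theorems 2 and 6 of \cite{MP} are special cases.
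\item[(ii)] In the same generality, each member of the class that is built without the minima is improved at every $\theta$ by an explicit estimator (Theorem \ref{beat}). This applies to all members of the two classes of \cite{MP}.
\item[(iii)] Under $L_1$ and $L_2$ we prove two admissibility results (Theorem \ref{adm}). In particular, for $\tau\equiv1$ we find an explicit estimator that dominates $\delta_0$ and is admissible among all estimators.
\end{itemize}
Section \ref{s2} states the dominance results and Section \ref{s3} deals with admissibility. Section \ref{s4} gives closed forms, and Section \ref{s5} concludes. The longer proofs are in the Appendix.

\section{Improved estimation for $\sigma_i$}\label{s2}
Let $I=\{i,\dots,k\}$ and choose a set $J\subseteq I$ of samples whose minima are to be used. Put
\[
T_J=\sum_{j>i}S_j+\sum_{j\in J}Z_j,\quad n=n_J=\sum_{j>i}(p_j-1)+|J|,\qquad
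V=\sum_{j<i}S_j,\quad b=\sum_{j<i}(p_j-1),
\]
and
\[
U=\frac V{S_i},\qquad
W_J=\begin{cases}T_J/S_i,& \text{if } n>0\text{ and }Z_j>0\text{ for all }j\in J,\\ \infty,&\text{otherwise.}\end{cases}
\]
We consider estimators $\delta_\varphi=\varphi(W_J,U)S_i$, where $\varphi$ is a positive Borel function on $(0,\infty]\times[0,\infty)$. Define $\varphi_J(w,u)$ as the unique root $c$ of
\begin{equation}\label{root}
E\big[D(cG_a/\tau)\,F_n(wG_a)\,\bar F_b(uG_a)\big]=0,
\end{equation}
where a factor with index $0$ is omitted, and let $\delta_J=\varphi_J(W_J,U)S_i$. Note that $\varphi_J(\infty,0)=c_a$. The functions $\varphi_J(w,0)$ and $\varphi_J(\infty,u)$ are the one-sided boundaries of Brewster--Zidek type.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] Suppose that
\begin{enumerate}
\item[(a)] $\varphi(w,u)$ is non-decreasing in each argument, and
\item[(b)] $\varphi_J(w,0)\le\varphi(w,u)\le\varphi_J(\infty,u)$ for all $w$ and $u$.
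\end{enumerate}
Then $R(\delta_\varphi,\theta)\le R(\delta_0,\theta)$ for all $\theta$. The inequality is strict if $\sigma_1<\dots<\sigma_k$, $\mu_i>0$ and $P_\theta(\delta_\varphi\ne\delta_0)>0$.
\item[(ii)] The function $\varphi_J$ satisfies (a) and (b), and $\delta_J$ dominates $\delta_0$. If $n_J>0$ and $i>1$, then $R(\delta_J,\theta)<R(\delta_0,\theta)$ for every $\theta$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{p1}.

\medskip
The proof writes Kubokawa's integral over the values of $\varphi$, rather than over its argument. Each level set of $\varphi$ is then compared with a level set of one of the one-sided boundaries. No smoothness of $\varphi$ is needed.

\begin{remark}\label{r1}
For $k=2$, $J=\emptyset$ and $L=L_1$ or $L_2$, part (i) gives Theorem 2 of \cite{MP} when $i=1$ and Theorem 6 of \cite{MP} when $i=2$. (In the latter, a factor $1/\Gamma(p_1-1)$ must be supplied before the incomplete beta integrals.) Their boundary estimators are our $\delta_\emptyset$. The proof shows that these have the same risk as the BAEE when $\sigma_1=\sigma_2$. In contrast, the estimator $\delta_{\{2\}}$ of $\sigma_2$ is strictly better than the BAEE everywhere.
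\end{remark}

\begin{remark}
For every $H$, the estimator $\delta_\emptyset$ is generalized Bayes. Let the $\mu_j$ be uniform on $\mathbb R$, set $\sigma_j=\sigma_-$ for $j<i$ and $\sigma_j=\sigma_+$ for $j>i$, and use the density $(\sigma_-\sigma_i\sigma_+)^{-1}$ on $\sigma_-\le\sigma_i\le\sigma_+$, omitting any variable that does not occur. In the posterior, $g=\tau S_i/\sigma_i$ is independent of $\tau\sim H$ and has density proportional to $g^{a-1}e^{-g}F_n(W_\emptyset g)\bar F_b(Ug)$. This leads to \eqref{root}. For $k=3$ and $i=2$, the prior is the usual non-informative prior restricted to the ordered cone. For $i=k$, restricting the prior to $\mu_k>0$ adds the factor $F_1(gZ_k/S_k)$ and gives $\delta_{\{k\}}$ on $\{Z_k>0\}$.
\end{remark}

\begin{remark}
Once the representation \eqref{rep} below is available, the proof uses the gamma laws only through Lemma \ref{gam}, which also holds for lognormal laws. Take $\tau\equiv1$ and $L(t)=(\ln t)^2$. It follows that, for three independent normal observations with known variances and ordered means, the Pitman estimator of the middle mean has smaller mean squared error than the middle observation at every parameter point. For the two extreme means, Kumar and Sharma \cite{KSh} showed that the Pitman estimator need not be minimax.
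\end{remark}

We next improve on the members of the class with $J=\emptyset$. Let $N=\sum_{j\ge i}p_j$ and
\[
\delta^{(1)}=\varphi(W_\emptyset,0)S_i,\qquad
\delta^{(2)}=\begin{cases}\min\Big\{\delta^{(1)},\ c_N\sum_{j\ge i}(S_j+Z_j)\Big\},&\text{if }Z_j>0\text{ for all }j\ge i,\\ \delta^{(1)},&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{beat}
Let $\varphi$ satisfy (a) and (b) with $J=\emptyset$. Define
\[
\hat\delta_\varphi=\delta_\varphi+\delta^{(2)}-\delta^{(1)}\quad\text{if }\alpha=0,\qquad
\hat\delta_\varphi=\delta_\varphi\,\delta^{(2)}/\delta^{(1)}\quad\text{if }\alpha=1 .
\]
Then $R(\hat\delta_\varphi,\theta)<R(\delta_\varphi,\theta)$ for every $\theta$. In particular, every estimator in the two classes of \cite{MP} described in Remark \ref{r1} is inadmissible, whatever the mixing distribution.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{p2}.

\begin{remark}
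The truncation is of Stein's type \cite{St}, and combining an upward with a downward correction is the double shrinkage device of Kubokawa \cite{Kd}. For $k=2$ and $\tau\equiv1$, both appear in \cite[Theorems 2.6 and 3.9]{Mo}. For general $H$, a truncation using one minimum is stated in \cite[Theorem 3]{MP}. Its proof obtains one upper bound for $\mu_1>0$ and another for $\mu_1\le0$ and then uses the smaller, although the two cases together yield only the larger. We do not rely on that result.
\end{remark}

\section{Admissible estimation for $\sigma_i$}\label{s3}
In this section $L$ is $L_1$ or $L_2$. Thus $D(t)=t-t^{-s}$, with $s=1$ for $L_1$ and $s=0$ for $L_2$, and (A2) implies $a\ge s+1$. We shall use the condition
\begin{equation}\label{mom}
E\big[(\tau^{-1}+\tau^{s})(1+|\ln\tau|)^8\big]<\infty .
\end{equation}
By Theorem \ref{beat}, $\delta_\emptyset$ is inadmissible once the minima may be used. We therefore let the data choose $J$. The sets
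\[
O_J=\{Z_j>0\text{ for }j\in J,\ \ Z_j\le0\text{ for }j\in I\setminus J\},\qquad J\subseteq I,
\]
partition the sample space, and we define $\delta^*=\delta_J$ on $O_J$.

\begin{theorem}\label{adm}
\begin{enumerate}
\item[(i)] If $H$ satisfies \eqref{mom}, then $\delta_\emptyset$ is admissible among all estimators based on $(S_1,\dots,S_k)$, whether or not they are scale equivariant.
\item[(ii)] If $\tau\equiv1$, then $\delta^*$ dominates $\delta_0$ and is admissible among all estimators. For $i>1$ its risk is strictly smaller than that of $\delta_0$ at every $\theta$.
\end{enumerate}
\end{theorem}

Both parts follow from a statement about a model without location parameters.

\begin{proposition}\label{blyth}
Assume \eqref{mom}, and let $n,b\ge0$ be integers with $n+b>0$. Given $\tau$, let $S,T,V$ be independent gamma variables with shapes $a,n,b$ and scales $\sigma/\tau$, $\sigma_+/\tau$, $\sigma_-/\tau$, where $\sigma_-\le\sigma\le\sigma_+$. A variable of shape $0$ is omitted. Let $\xi$ be independent of $(S,T,V)$ with a fixed distribution, and let $\chi$ be a function of $(S,T,V)$ with $0<\chi\le1$. Let $\delta=\varphi(T/S,V/S)S$, where $\varphi$ is the root of \eqref{root}. If an estimator $\delta'(S,T,V,\xi)$ satisfies
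\[
E[\chi L(\delta'/\sigma)]\le E[\chi L(\delta/\sigma)]\qquad\text{for all }\sigma_-\le\sigma\le\sigma_+,
\]
then $\delta'=\delta$ almost everywhere.
\end{proposition}
\noindent\textbf{Proof.} See Appendix \ref{p3}.

\medskip
\noindent\textbf{Proof of Theorem \ref{adm}.}
\textbf{(i)} Suppose that $\delta'(S_1,\dots,S_k)$ has risk nowhere above that of $\delta_\emptyset$. Consider the parameters with $\sigma_j=\sigma_-$ for $j<i$ and $\sigma_j=\sigma_+$ for $j>i$. The proportions $S_j/V$ $(j<i)$ and $S_j/T_\emptyset$ $(j>i)$ then form a vector $\xi$ that has a fixed distribution and is independent of $(S_i,T_\emptyset,V)$. Proposition \ref{blyth} with $\chi=1$ gives $\delta'=\delta_\emptyset$ Lebesgue almost everywhere.

\textbf{(ii)} Let $\theta^+$ be $\theta$ with each $\mu_j$ replaced by $\max(\mu_j,0)$. By independence and the lack of memory of the exponential distribution,
\[
R(\delta^*,\theta)=\sum_{J\subseteq I}P_\theta(O_J)\,R(\delta_J,\theta^+).
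\]
The risk of $\delta_0$ is constant, $P_\theta(O_I)>0$ and $n_I>0$. The dominance claims therefore follow from Theorem \ref{main}.

Now suppose that $R(\delta',\theta)\le R(\delta^*,\theta)$ for all $\theta$. By sufficiency and convexity we may take $\delta'$ to be a function of the $S_j$ and $Z_j$. We show by downward induction on $|J|$ that $\delta'=\delta^*$ Lebesgue almost everywhere on $O_J$. Fix $J$, and assume this is known for all $J'\supsetneq J$.

Fix $\lambda_-\ge\lambda\ge\lambda_+>0$, and let $\lambda_j=1/\sigma_j$ be $\lambda_-+1$ for $j<i$, $\lambda$ for $j=i$, and $\lambda_+$ for $j>i$. These values respect the order. Give the $m_j=p_j\mu_j$ the following independent proper priors.
\begin{itemize}
\item For $j\in J$, let $m_j=0$ with probability $\lambda_+/\lambda_j$, and otherwise let $m_j$ be exponential with rate $\lambda_+$. The Laplace transform of $Z_j$ is then
\[
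\frac{\lambda_j}{\lambda_j+y}\cdot\frac{\lambda_+}{\lambda_j}\Big(1+\frac{\lambda_j-\lambda_+}{\lambda_++y}\Big)=\frac{\lambda_+}{\lambda_++y},
\]
so $Z_j$ is exponential with rate $\lambda_+$. This is the familiar self-decomposability of the exponential law.
\item For $j\in I\setminus J$, let $m_j$ have density $e^m$ on $m<0$. On $z\le0$, the density of $Z_j$ is $\lambda_j(\lambda_j+1)^{-1}e^z$.
\item For $j<i$, let $q(m)=e^{-|m|}/2$, and let $m_j$ have density $q(m)+q'(m)/\lambda_j=q(m)(1-\sgn(m)/\lambda_j)$. This is positive because $\lambda_j>1$. The density of $Z_j$ is
\[
\int_{-\infty}^z e^{-\lambda_j(z-m)}\{\lambda_jq(m)+q'(m)\}\,dm=q(z).
\]
\end{itemize}
Integrate the risk inequality against this prior. Both sides are finite. Under the resulting marginal distribution the data lie in $\bigcup_{J'\supseteq J}O_{J'}$, so the induction hypothesis gives
\begin{equation}\label{orth}
E[L(\lambda\delta');O_J]\le E[L(\lambda\delta_J);O_J].
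\end{equation}

On $O_J$, the marginal density equals a positive constant times $e^{-V}$ times the density of the following model with independent coordinates. The variable $S_i$ has rate $\lambda$. The $S_j$ with $j>i$ and the $Z_j$ with $j\in J$ have rate $\lambda_+$. The $S_j$ with $j<i$ have rate $\lambda_-$. The remaining $Z_j$ have the fixed densities $e^z$ $(z\le0)$ or $q(z)$.

In this model the data are equivalent to $(S_i,T_J,V,\xi)$, where $\xi$ consists of the proportions within $T_J$, the proportions within $V$, and the remaining $Z_j$. The vector $\xi$ is independent of $(S_i,T_J,V)$ and has a fixed distribution. As $\lambda_-\ge\lambda\ge\lambda_+$ are arbitrary, \eqref{orth} is the hypothesis of Proposition \ref{blyth} with $\chi=e^{-V}$. Hence $\delta'=\delta_J$ almost everywhere on $O_J$, which completes the induction. \qed

\begin{remark}
If $i=k$, then $\delta^*=\delta_I$. For any $i$, the same holds whenever all the lifetimes are positive. By Theorem \ref{main}, $\delta^*$ therefore dominates the BAEE for \emph{every} $H$ when $i=k$, and for every $H$ and every $i$ when the locations are non-negative. The estimator $\delta_I$ dominates the BAEE with no such restriction.
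\end{remark}

\begin{remark}
If the locations are known, the sums $\sum_l(X_{jl}-\mu_j)$ are sufficient and have shapes $p_j$. Part (i), with $p_j$ in place of $p_j-1$, then gives admissibility among all estimators for every $H$ satisfying \eqref{mom}.
\end{remark}

\section{Application}\label{s4}
Under $L_1$ and $L_2$, the solution of \eqref{root} is
\[
\varphi_J(w,u)=\kappa\left(\frac{M_{a-s}(w,u)}{M_{a+1}(w,u)}\right)^{1/(1+s)},\qquad
\kappa=\left(\frac{E(\tau^s)}{E(1/\tau)}\right)^{1/(1+s)},
\]
where $M_\nu(w,u)=\int_0^\infty g^{\nu-1}e^{-g}F_n(wg)\bar F_b(ug)\,dg$. Since the shapes are integers,
\[
M_\nu(w,u)=\sum_{l=0}^{b-1}\frac{u^l}{l!}\left[\frac{\Gamma(\nu+l)}{(1+u)^{\nu+l}}-\sum_{r=0}^{n-1}\frac{w^r}{r!}\,\frac{\Gamma(\nu+l+r)}{(1+u+w)^{\nu+l+r}}\right].
\]
For $i=1$ one puts $u=0$ and keeps the term $l=0$. For $w=\infty$ one drops the inner sum.

For example, let $k=2$ and put $B_\nu(x)=\sum_{l=0}^{p_1-2}\Gamma(\nu+l)S_1^l/\{l!\,(S_1+x)^{\nu+l}\}$. When $Z_2>0$, the estimator of $\sigma_2$ is
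\[
\delta^*=\kappa\left(\frac{B_{p_2-1-s}(S_2)-B_{p_2-1-s}(S_2+Z_2)}{B_{p_2}(S_2)-B_{p_2}(S_2+Z_2)}\right)^{1/(1+s)} .
\]
When $Z_2\le0$ the two subtracted terms are dropped, which gives the boundary estimator of \cite{MP}. The mixing distribution enters only through $\kappa$.

\subsection{Multivariate Lomax distribution}
Let $\tau\sim Gamma(\beta,1)$ with $\beta>1$. Then $\kappa=\sqrt{\beta(\beta-1)}$ under $L_1$, where $p_i\ge3$ is required, and $\kappa=\beta-1$ under $L_2$. Conditions (A2) and \eqref{mom} hold, so Theorems \ref{main}, \ref{beat} and \ref{adm}(i) apply.

\subsection{Exponential inverse Gaussian distribution}
Let $\tau$ be inverse Gaussian with mean $m$ and shape $\ell$. All its moments are finite and $E(1/\tau)=1/m+1/\ell$. The same theorems apply, with $\kappa=\{m/(1/m+1/\ell)\}^{1/2}$ under $L_1$ (again for $p_i\ge3$) and $\kappa=(1/m+1/\ell)^{-1}$ under $L_2$.

\section{Concluding remarks}\label{s5}
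Any monotone multiplier lying between the two one-sided boundaries gives an estimator at least as good as the BAEE, for every position in the order and every mixing distribution. Theorems \ref{beat} and \ref{adm}(i) also determine the status of the generalized Bayes estimators of \cite{MP}. They can always be improved by using the sample minima, and under \eqref{mom} they cannot be improved without them.

With unknown locations, admissibility among all estimators is proved here only for the exponential model. We do not know an explicit admissible improvement on the BAEE for a fixed non-degenerate $H$. We also do not claim that $\delta^*$ dominates the estimators of \cite{MP}; the estimators shown to do so are those of Theorem \ref{beat}.

\section{Appendix}
We begin with two lemmas. The first is standard. The second is the repeated use of Chebyshev's covariance inequality found in \cite[proof of Theorem 2.1]{Ko}, stated in the form we need.

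\begin{lemma}\label{gam}
For $0<q<q'\le\infty$, the ratio $F_\nu(qg)/F_\nu(q'g)$ is strictly increasing in $g>0$. For $0\le q<q'<\infty$, the ratio $\bar F_\nu(q'g)/\bar F_\nu(qg)$ is strictly decreasing in $g>0$.
\end{lemma}
\begin{proof}
We have
\[
\frac{F_\nu(x)}{xF_\nu'(x)}=\int_0^1y^{\nu-1}e^{x(1-y)}dy,\qquad \frac{\bar F_\nu(x)}{xF_\nu'(x)}=\int_1^\infty y^{\nu-1}e^{x(1-y)}dy .
\]
The first expression is strictly increasing in $x$ and the second is strictly decreasing. Now differentiate the logarithms of the two ratios with respect to $\ln g$. The cases $q'=\infty$ and $q=0$ are immediate.
\end{proof}

\begin{lemma}\label{sign}
Let $G=G_\nu$ with $\nu\ge a$, and let $f$ be positive, bounded and measurable. There is a number $c(f)>0$ such that $E[D(cG/\tau)f(G)]$ has the sign of $c-c(f)$. Let $0\le\varrho(g,t)\le1$ and put $\mathcal E=E[D(cG/\tau)f(G)\varrho(G,\tau)]$.
\begin{enumerate}
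\item[(i)] If $c\ge c(f)$, and $\varrho$ is non-decreasing in $g$ and non-increasing in $t$, then $\mathcal E\ge0$.
\item[(ii)] If $c\le c(f)$, and $\varrho$ is non-increasing in $g$ and non-decreasing in $t$, then $\mathcal E\le0$.
\end{enumerate}
The inequalities are strict if $\varrho(\cdot,\tau)$ is non-constant with positive probability. They are also strict if $c\neq c(f)$ and $E\varrho(G,\tau)>0$. Finally, $c_\nu$ is strictly decreasing in $\nu$.
\end{lemma}
\begin{proof}
Convexity in $t$ or in $\ln t$ gives $|D(t)|\le2\{L(2t)+L(t/2)\}$, so the expectations exist. Write $D(t)=t^{1-\alpha}\psi(t)$, where $\psi(t)=t^\alpha L'(t)$. Let $Q$ be the probability measure with density proportional to $(G/\tau)^{1-\alpha}f(G)$. It is well defined, because for $\alpha=0$ the loss grows at least linearly. Under $Q$, the variables $G$ and $\tau$ remain independent.

The function $c\mapsto E_Q\psi(cG/\tau)$ is continuous and strictly increasing. It is negative for small $c$ and positive for large $c$. Its zero is $c(f)$. For $f=1$, the law of $G$ under $Q$ is $Gamma(\nu+1-\alpha,1)$, which gives the statement about $c_\nu$.

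In case (i), apply the covariance inequality first in $G$ and then in $\tau$:
\[
E_Q[\psi\varrho]\ge E_Q\big[E_Q(\psi\mid\tau)\,E_Q(\varrho\mid\tau)\big]\ge E_Q\psi\;E_Q\varrho\ge0 .
\]
The left side is a positive multiple of $\mathcal E$. The first condition for strictness makes the first inequality strict, and the second makes the last one strict. In case (ii) all three inequalities are reversed.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{p1}
\emph{Step 1: properties of $\varphi_J$.} Let $n>0$ and $w<w'$. Apply Lemma \ref{sign}(i) with $f(g)=F_n(w'g)\bar F_b(ug)$, $c=\varphi_J(w',u)$ and $\varrho=F_n(wg)/F_n(w'g)$. By Lemma \ref{gam} the resulting expectation is positive, so $\varphi_J(w,u)<\varphi_J(w',u)$. In the same way, Lemma \ref{sign}(ii) shows that $\varphi_J$ is strictly increasing in $u$ when $b>0$. If $n=0$ or $b=0$, then $\varphi_J$ does not depend on the corresponding argument. Thus $\varphi_J$ satisfies (a), and hence (b). Dominated convergence in \eqref{root} and the sign property in Lemma \ref{sign} show that $\varphi_J$ is continuous on $(0,\infty]\times[0,\infty)$.

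\emph{Step 2: a representation.} Write $x^\pm=\max(\pm x,0)$ and put
\[
\rho_+=\sum_{j\in J}p_j\mu_j^+/\sigma_i,\qquad \rho_-=\sum_{j\in J}p_j\mu_j^-/\sigma_j .
\]
Given $\tau$, the event that $Z_j>0$ for all $j\in J$ has probability $e^{-\tau\rho_-}$. Conditionally on this event, the variables $\tau(Z_j-p_j\mu_j^+)/\sigma_j$, $j\in J$, are independent standard exponentials. Also, a sum of independent standard gamma variables is independent of their proportions. Therefore $(S_i/\sigma_i,W_J,U)$ is distributed as
\begin{equation}\label{rep}
\Big(\frac G\tau,\ W(G,\tau),\ \frac{\gamma'G_-}G\Big),\qquad
W(g,t)=\begin{cases}(t\rho_++\gamma G_+)/g,&\text{if }n>0\text{ and }E_0>t\rho_-,\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
Here $G,G_+,G_-,E_0,\gamma,\gamma',\tau$ are independent, and the first four are standard gamma with shapes $a,n,b,1$ (shape $0$ means the constant $0$). The variable $\gamma$ is a Dirichlet weighted average of the ratios $\sigma_j/\sigma_i$ over the terms of $T_J$, and $\gamma'$ is the same for $V$. The order restriction gives $\gamma\ge1\ge\gamma'>0$.

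\emph{Step 3: integration over levels.} Write $\varphi$ for $\varphi(W_J,U)$. Since $L(c_ay)-L(\varphi y)=\int_\varphi^{c_a}D(cy)\,dc/c$,
\begin{equation}\label{level}
R(\delta_0,\theta)-R(\delta_\varphi,\theta)=\int_0^{c_a}E\big[D(cG/\tau);\varphi<c\big]\frac{dc}c-\int_{c_a}^\infty E\big[D(cG/\tau);\varphi>c\big]\frac{dc}c .
\end{equation}
The interchange of integrals is valid because the positive part of the signed integrand has $dc/c$-integral at most $L(c_aG/\tau)$, which is integrable. We show that the expectation in the first integral is non-negative and that in the second is non-positive.

\emph{Step 4: levels $c<c_a$.} If $\varphi_J(w,0)\ge c$ for all $w$, then $\{\varphi<c\}$ is empty by (b). Otherwise $n>0$, and there is a $w_c\in(0,\infty)$ with $\varphi_J(w_c,0)=c$. By (b), $\varphi(w,u)<c$ implies $w<w_c$. Condition on $(\gamma,\gamma',G_-)$ and define
\[
q(g,t)=\sup\Big\{y>0:\ \varphi\Big(\frac{t\rho_+}g+\gamma y,\ \frac{\gamma'G_-}g\Big)<c\Big\},\qquad\sup\emptyset=0 .
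\]
By (a), $q$ is non-decreasing in $g$ and non-increasing in $t$. Moreover,
\begin{equation}\label{qlow}
t\rho_+/g+\gamma q(g,t)\le w_c\quad\text{whenever }q(g,t)>0,
\end{equation}
so $q\le w_c$. Given also $G=g$ and $\tau=t$, the event $\{\varphi<c\}$ has probability
\[
e^{-t\rho_-}F_n(gq(g,t))=F_n(gw_c)\,\varrho(g,t),\qquad \varrho(g,t)=e^{-t\rho_-}\frac{F_n(gq(g,t))}{F_n(gw_c)} .
\]
For $0\le y\le w_c$, the ratio $F_n(gy)/F_n(gw_c)$ is non-decreasing in both $g$ and $y$, by Lemma \ref{gam}. Hence $\varrho\in[0,1]$ is non-decreasing in $g$ and non-increasing in $t$. For $f(g)=F_n(gw_c)$ we have $c(f)=c$. Lemma \ref{sign}(i) now gives $E[D(cG/\tau);\varphi<c]\ge0$.

If $0<q(g,t)<w_c$, then $\varrho(g',t)>\varrho(g,t)$ for $g'>g$. So the inequality is strict if $P(0<q(G,\tau)<w_c)>0$.

\emph{Step 5: levels $c>c_a$.} If $\varphi_J(\infty,u)\le c$ for all $u$, then $\{\varphi>c\}$ is empty. Otherwise $b>0$, there is a $u_c\in(0,\infty)$ with $\varphi_J(\infty,u_c)=c$, and $\varphi(w,u)>c$ implies $u>u_c$. Condition on $(\gamma,\gamma',G_+,E_0)$ and define
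\[
\tilde q(g,t)=\inf\{y>0:\ \varphi(W(g,t),\gamma'y)>c\},\qquad\inf\emptyset=\infty .
\]
The function $W(g,t)$ is non-increasing in $g$ and non-decreasing in $t$. Hence $\tilde q$ is non-decreasing in $g$ and non-increasing in $t$. Also,
\begin{equation}\label{qup}
\tilde q\ge u_c/\gamma'\ge u_c .
\end{equation}
Given also $G=g$ and $\tau=t$, the event $\{\varphi>c\}$ has probability $\bar F_b(gu_c)\varrho(g,t)$, where now $\varrho(g,t)=\bar F_b(g\tilde q(g,t))/\bar F_b(gu_c)$. By Lemma \ref{gam}, $\varrho\in[0,1]$ is non-increasing in $g$ and non-decreasing in $t$. Lemma \ref{sign}(ii) with $f(g)=\bar F_b(gu_c)$ gives $E[D(cG/\tau);\varphi>c]\le0$. As in Step 4, this is strict if $P(u_c<\tilde q(G,\tau)<\infty)>0$. Thus \eqref{level} is non-negative.

\emph{Step 6: strictness.} Suppose that $P_\theta(\delta_\varphi\ne\delta_0)>0$. Then, for all $c$ in some interval, either $q>0$ or $\tilde q<\infty$ with positive probability. Suppose also that the scales are distinct and $\mu_i>0$. If $b>0$, then $\gamma'<1$. If $n>0$, then either $i<k$ and $\gamma>1$ almost surely, or $J=\{i\}$ and $\rho_+>0$. So \eqref{qlow} and \eqref{qup} give $q<w_c$ and $\tilde q>u_c$, and \eqref{level} is positive. This proves (i). By Step 1, $P_\theta(\delta_J\neq\delta_0)>0$, so $\delta_J$ dominates $\delta_0$.

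Finally, let $\varphi=\varphi_J$ with $n,b>0$, and let $\theta$ be arbitrary. We have $\varphi_J(w_c,u)>c$ for every $u>0$, so continuity gives $q<w_c$. Also $P_\theta(\varphi<c_a)>0$, since $W(G,\tau)$ is finite with positive probability and the independent variable $G_-$ can be arbitrarily small. Thus the first integral in \eqref{level} is positive. This proves (ii). \qed

\subsection{Proof of Theorem \ref{beat}}\label{p2}
The function $(w,u)\mapsto\varphi(w,0)$ also satisfies (a) and (b), so $\delta^{(1)}$ and $\delta_\varphi$ have finite risk. We have $\delta^{(2)}\le\delta^{(1)}\le\delta_\varphi$. Convexity in $t$ (for $\alpha=0$) or in $\ln t$ (for $\alpha=1$) therefore gives
\[
L(\delta_\varphi/\sigma_i)-L(\hat\delta_\varphi/\sigma_i)\ge L(\delta^{(1)}/\sigma_i)-L(\delta^{(2)}/\sigma_i).
\]
It suffices to show that the right side has positive expectation $\Delta$.

Let $\Sigma=\sum_{j\ge i}S_j$, $A=a+n_\emptyset$ and $m=|I|$, so that $N=A+m$. Write $S_j=\sigma_j\omega_jG/\tau$ for $j\ge i$, where $G\sim Gamma(A,1)$ and $\omega$ is an independent Dirichlet vector. Then $\Sigma/\sigma_i=\eta G/\tau$ and $\delta^{(1)}=h\Sigma$, where $\eta\ge1$ and $h$ are functions of $\omega$.

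Define $\rho_\pm$ as in Step 2 above, with $I$ in place of $J$. Given $\tau$, all the $Z_j$, $j\in I$, are positive with probability $e^{-\tau\rho_-}$. On that event we may write $\sum_{j\in I}Z_j/\Sigma=(\tau\rho_++\gamma G')/(\eta G)$, where $G'\sim Gamma(m,1)$ and $\gamma\ge1$ are independent of each other and of $(G,\omega,\tau)$. Put $y=c/c_N-1$. As in \eqref{level},
\begin{equation}\label{lev2}
\Delta=\int_{c_N}^\infty E\Big[1\{c<h\}\,D(c\eta G/\tau)\,e^{-\tau\rho_-}F_m\Big(\frac{(y\eta G-\tau\rho_+)^+}{\gamma}\Big)\Big]\frac{dc}c .
\end{equation}

Fix $c>c_N$ and condition on $(\omega,\gamma)$. Put $f(g)=F_m(y\eta g)$. The product of the last two factors in \eqref{lev2} is $f(G)\varrho(G,\tau)$. The argument of Step 4, with $q(g,t)=(y\eta-t\rho_+/g)^+/\gamma\le y\eta$, shows that $\varrho\in[0,1]$ is non-decreasing in $g$ and non-increasing in $t$. Also $\varrho(g,t)>0$ for large $g$.

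The variable $B=G/(G+G')$ is independent of $G+G'\sim Gamma(N,1)$. On the event $\{G'<y\eta G\}=\{1-B<y\eta B\}$ we have
\[
c\eta B=c_N(1+y)\eta B>c_N(\eta B+1-B)\ge c_N .
\]
Conditioning on $B$ and using the definition of $c_N$, we obtain
\[
E[D(c\eta G/\tau)f(G)]=E\big[D\big(c\eta B(G+G')/\tau\big);\,G'<y\eta G\big]>0 .
\]
Hence $c\eta>c(f)$. By Lemma \ref{sign}(i), the conditional expectation in \eqref{lev2} is positive whenever $c_N<c<h$.

It remains to check that $P(h>c_N)>0$. We claim that $\varphi_\emptyset(w,0)\ge c_A$. Write $n=n_\emptyset$; the claim is trivial if $n=0$. If $n>0$, apply Lemma \ref{sign}(ii) with $\nu=A$, $f=1$, $c=c_A$ and the non-increasing function $\varrho(g)=n!\,F_n(wg)/(wg)^n$. This gives $E[D(c_AG_a/\tau)F_n(wG_a)]\le0$, which proves the claim. So $h\ge c_AS_i/\Sigma$ by (b). Since $c_A>c_N$, and $S_i/\Sigma>c_N/c_A$ with positive probability, we conclude that $\Delta>0$. \qed

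\subsection{Proof of Proposition \ref{blyth}}\label{p3}
We use Blyth's method \cite{Bl} with a logarithmic cut-off, as in the two-dimensional arguments of James and Stein \cite{JS}; see \cite{BC} for two ordered location parameters. When $n,b>0$ the parameter space has dimension three. We then use a cut-off that is constant in one suitably chosen direction, which reduces the calculation to two dimensions. Below, $K$ and $c$ denote positive constants that may change from line to line and do not depend on $x$ or $r$. We write $\langle z\rangle=(1+|z|^2)^{1/2}$.

\emph{Step 1: the posterior regret.} Let $x=(x_0,x_+,x_-)=(\ln S,\ln T,\ln V)$ and $\vartheta=(\ln\sigma,\ln\sigma_+,\ln\sigma_-)$, with an absent coordinate deleted. These vectors lie in $\mathbb R^d$, $d\in\{2,3\}$, and $\vartheta$ ranges over the convex cone $C=\{\vartheta_-\le\vartheta_0\le\vartheta_+\}$. We have
\[
x=\vartheta+\varepsilon,\qquad\varepsilon=\zeta-(\ln\tau)\mathbf 1,
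\]
where the coordinates of $\zeta$ are logarithms of independent standard gamma variables. For fixed $x$, the event $\mathcal A_x=\{x-\varepsilon\in C\}=\{x-\zeta\in C\}$ does not involve $\tau$. Given $e^{\zeta_0}=y$, it has probability $F_n(yT/S)\bar F_b(yV/S)$.

For $t\in\{1,-s\}$, let $P_t$ be the probability measure with density proportional to $e^{t\varepsilon_0}$, and put $m_t=E[e^{t\varepsilon_0};\mathcal A_x]$. Equation \eqref{root} says that $(\delta/S)^{1+s}=m_{-s}/m_1$.

Let $g$ be a bounded positive function, and take the prior $g(\vartheta)\,d\vartheta$ on $C$. The unnormalized posterior loss of the action $\phi S$ is $E[L(\phi e^{\varepsilon_0})g(x-\varepsilon);\mathcal A_x]$. Let $\mathcal R(x)$ be its value at $\phi=\delta/S$ minus its minimum over $\phi$. With $A_t=E_t[g(x-\varepsilon)\mid\mathcal A_x]$, direct minimization gives
\[
\mathcal R=\sqrt{m_1m_{-1}}\,\big(\sqrt{A_1}-\sqrt{A_{-1}}\big)^2\ \ \text{for }L_1,\qquad
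\mathcal R=m_0A_0\,L_2(A_1/A_0)\ \ \text{for }L_2 .
\]
Since $L_2(y)\le(y-1)^2/y$, in both cases
\begin{equation}\label{reg}
\mathcal R(x)\le K\,p(x)\,\frac{(A_1-A_{-s})^2}{A_1},\qquad p(x)=\max_tP_t(\mathcal A_x).
\end{equation}

\emph{Step 2: conditional moments.} Under $P_t$, the variables $\zeta$ and $\tau$ are independent, $e^{\zeta_0}\sim Gamma(a+t,1)$, and $P_t(|\zeta|>y)\le Ke^{-cy}$. The laws of $\zeta$ under $P_1$ and $P_{-s}$ have densities with respect to each other proportional to $e^{\pm(1+s)\zeta_0}$. As $a-s>0$, both densities have a finite moment of some order greater than one. H\"older's inequality therefore gives $p(x)\le K\{\min_tP_t(\mathcal A_x)\}^c$.

Put $\Lambda(x)=1-\ln p(x)$. The last bound shows that $-\ln P_t(\mathcal A_x)\le K\Lambda$. Integrating the inequality $P_t(|\zeta|>y\mid\mathcal A_x)\le\min\{1,Ke^{-cy}/P_t(\mathcal A_x)\}$, and using \eqref{mom} for $\ln\tau$, we get
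\begin{equation}\label{cm}
E_t[\langle\varepsilon\rangle^l\mid\mathcal A_x]\le K\Lambda^l,\qquad1\le l\le8 .
\end{equation}
On $\mathcal A_x$ we have $|\zeta|\ge\dist(x,C)$. Hence
\begin{equation}\label{out}
p\Lambda^{20}\le Kp^{1/2}\le Ke^{-c\dist(x,C)} .
\end{equation}

Let $v=E_1\varepsilon-E_{-s}\varepsilon$. Then $v=v_0\mathbf e_0+v_1\mathbf 1$, where $\mathbf e_0$ is the unit vector of the coordinate $x_0$, $v_1\in\mathbb R$, and $v_0=E\ln G_{a+1}-E\ln G_{a-s}>0$. Define
\[
\beta(x)=E_1[\varepsilon\mid\mathcal A_x]-E_{-s}[\varepsilon\mid\mathcal A_x]-v .
\]
The terms involving $\tau$ cancel in $\beta$, and $|\beta|\le K\Lambda$ by \eqref{cm}.

For $x\in C$ we have $P_t(\mathcal A_x)\ge P_t(-\zeta\in C)>0$, so $\Lambda$ is bounded on $C$. For such $x$ we also have $|\zeta|\ge\dist(x,\partial C)$ on $\mathcal A_x^c$. Apply the Cauchy--Schwarz inequality to
\[
E_t[\zeta\mid\mathcal A_x]-E_t\zeta=-E_t[\zeta-E_t\zeta;\mathcal A_x^c]/P_t(\mathcal A_x).
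\]
This gives $|\beta(x)|\le Ke^{-c\dist(x,\partial C)}$ on $C$. Using \eqref{out} for $x\notin C$, we obtain
\begin{equation}\label{wall}
p\Lambda^4|\beta|^2\le Ke^{-c\dist(x,\partial C)}\qquad\text{for all }x .
\end{equation}

\emph{Step 3: the priors.} Let $\Pi$ be the identity if $d=2$, and the orthogonal projection onto $v^\perp$ if $d=3$. For $r\ge1$ put
\[
Y(x)=1+|\Pi x|^2,\qquad h=\frac{\ln(1+r/Y)}{\ln(1+r)},\qquad \omega=\frac r{(Y+r)\ln(1+r)},\qquad g=g_r=h^2 .
\]
Then $\omega\le h\le1$, and $g_r\to1$ pointwise as $r\to\infty$. From $dh/dY=-\omega/Y$ and $|d^2h/dY^2|\le2\omega/Y^2$ we get
\[
|\nabla g|\le Kh\omega Y^{-1/2},\qquad\|\nabla^2g\|\le Kh\omega Y^{-1}.
\]
Shifting $x$ by $z$ changes $Y$ by a factor of at most $2\langle z\rangle^2$ in either direction. The same holds for $h$ and $\omega$, because the derivatives of $\ln h$ and $\ln\omega$ with respect to $\ln Y$ lie in $[-1,0]$. Consequently, with $h,\omega,Y$ evaluated at $x$,
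\[
|g(x-\varepsilon)-g(x)+\nabla g(x)\cdot\varepsilon|\le Kh\omega Y^{-1}\langle\varepsilon\rangle^8,\qquad g(x-\varepsilon)\ge\tfrac14h^2\langle\varepsilon\rangle^{-4}.
\]
By \eqref{cm} and Jensen's inequality,
\[
|A_1-A_{-s}|\le|\nabla g\cdot(v+\beta)|+Kh\omega Y^{-1}\Lambda^8,\qquad A_1\ge\frac{h^2}{K\Lambda^4}.
\]
Insert these bounds in \eqref{reg}. If $d=2$, then \eqref{out} gives $\mathcal R\le K\omega^2/Y$. If $d=3$, then $\nabla g\cdot v=0$, so \eqref{out} and \eqref{wall} give
\[
\mathcal R(x)\le K\omega^2\big\{Y^{-1}e^{-c\dist(x,\partial C)}+Y^{-2}e^{-c\dist(x,C)}\big\}.
\]

\emph{Step 4: integration.} For $d=3$ write $x=y+zv$, with $y\in v^\perp$ and $z\in\mathbb R$. The functions $Y$, $h$ and $\omega$ depend only on $y$, while
\[
x_+-x_0=y_+-y_0-zv_0,\qquad x_0-x_-=y_0-y_-+zv_0 .
\]
The cone $C$ is the set where both differences are non-negative, and one of them vanishes at each point of $\partial C$. Since $v_0>0$,
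\[
\int_{\mathbb R}e^{-c\dist(y+zv,\partial C)}dz\le K,\qquad\int_{\mathbb R}e^{-c\dist(y+zv,C)}dz\le KY^{1/2}.
\]
Thus, for both values of $d$,
\begin{equation}\label{fin}
\int_{\mathbb R^d}\mathcal R(x)\,dx\le K\int_{\mathbb R^2}\frac{\omega^2}Y\,dy\le\frac K{\ln^2(1+r)}\int_1^\infty\frac{r\,dY}{Y(Y+r)}=\frac K{\ln(1+r)} .
\end{equation}
Likewise $\int_Cg_r\,d\vartheta\le K\int_{\mathbb R^2}h^2Y^{1/2}dy<\infty$, because $h=O(1/Y)$ for fixed $r$.

\emph{Step 5: conclusion.} The risk of $\delta$ is bounded, by Theorem \ref{main} applied to $d$ populations with $J=\emptyset$. Suppose that $\delta'\ne\delta$ on a set of positive measure, and put $\delta''=(\delta+\delta')/2$. The distributions in the model are mutually absolutely continuous, so strict convexity gives
\[
\Delta(\vartheta)=E[\chi L(\delta/\sigma)]-E[\chi L(\delta''/\sigma)]>0\qquad\text{for all }\vartheta\in C .
\]
The Bayes risks under $g_r$ are finite, $\xi$ does not affect the posterior, and $0<\chi\le1$. By Fubini's theorem, $\int_Cg_r\Delta\,d\vartheta\le\int\mathcal R\,dx$. Let $r\to\infty$. Fatou's lemma and \eqref{fin} give $\int_C\Delta\,d\vartheta=0$, a contradiction. \qed

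\begin{thebibliography}{99}
\bibitem{BP} S. Bajpai and L. K. Patra (2026). Estimating ordered variance of two scale mixture of normal distributions. arXiv:2601.19868.
\bibitem{BC} S. Blumenthal and A. Cohen (1968). Estimation of two ordered translation parameters. \emph{Ann. Math. Statist.} 39, 517--530.
\bibitem{Bl} C. R. Blyth (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
\bibitem{Br} J. F. Brewster (1974). Alternative estimators for the scale parameter of the exponential distribution with unknown location. \emph{Ann. Statist.} 2, 553--557.
\bibitem{BZ} J. F. Brewster and J. V. Zidek (1974). Improving on equivariant estimators. \emph{Ann. Statist.} 2, 21--38.
\bibitem{GM} N. Garg and N. Misra (2023). Componentwise equivariant estimation of order restricted location and scale parameters in bivariate models: a unified study. \emph{Braz. J. Probab. Stat.} 37, 101--123.
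\bibitem{JS} W. James and C. Stein (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1, 361--379.
\bibitem{KP} S. Kayal and L. K. Patra (2023). Estimating the scale parameters of several exponential distributions under order restriction. arXiv:2302.03428.
\bibitem{Ko} S. Kourouklis (2026). Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460.
\bibitem{K94} T. Kubokawa (1994). A unified approach to improving equivariant estimators. \emph{Ann. Statist.} 22, 290--299.
\bibitem{Kd} T. Kubokawa (1994). Double shrinkage estimation of ratio of scale parameters. \emph{Ann. Inst. Statist. Math.} 46, 95--116.
\bibitem{K04} T. Kubokawa (2004). Estimation of bounded location and scale parameters. Discussion paper CIRJE-F-296, University of Tokyo.
\bibitem{KS} T. Kubokawa and A. K. Md. E. Saleh (1994). Estimation of location and scale parameters under order restrictions. \emph{J. Statist. Res.} 28, 41--51.
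\bibitem{KSh} S. Kumar and D. Sharma (1989). On the Pitman estimator of ordered normal means. \emph{Comm. Statist. Theory Methods} 18, 4163--4175.
\bibitem{LS} D. V. Lindley and N. D. Singpurwalla (1986). Multivariate distributions for the life lengths of components of a system sharing a common environment. \emph{J. Appl. Probab.} 23, 418--431.
\bibitem{Mo} S. Mondal (2026). Improved estimation of positive powers of scale parameters of exponential distributions under a prior information. arXiv:2605.03754.
\bibitem{MP} S. Mondal and L. K. Patra (2025). Estimation of scale parameters in scale mixtures of exponential distributions. arXiv:2512.09305.
\bibitem{PK} C. Petropoulos and S. Kourouklis (2005). Estimation of a scale parameter in mixture models with unknown location. \emph{J. Statist. Plann. Inference} 128, 191--218.
\bibitem{St} C. Stein (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16, 155--160.
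\bibitem{VMS} G. Vijayasree, N. Misra and H. Singh (1995). Componentwise estimation of ordered parameters of $k\,(\ge2)$ exponential populations. \emph{Ann. Inst. Statist. Math.} 47, 287--307.
\end{thebibliography}
\end{document}
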